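# Deconvolution of a pointmass and a supersmooth density under unknown light-tailed errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mutation effects are often modelled as a mixture of a pointmass and a density, observed with errors from a known distribution. We show that the pointmass can take the place of this knowledge. The errors are only assumed to have tails of order $\exp(-c|x|^\alpha)$, and the continuous component to have a characteristic function of order $\exp(-c|t|^\beta)$. One univariate sample then identifies the pointmass, the density and the error distribution if $1/\alpha+1/\beta<1$, and does not if $1/\alpha+1/\beta>1$. In the first case the pointmass can be estimated at rate $n^{-1/2+o(1)}$. We also find its minimax rate, up to logarithmic factors, in two critical cases: sub-Gaussian errors with a density that has Gaussian smoothness on a larger scale, and bounded errors with a density analytic in a strip. These rates are polynomial, and their exponents are harmonic measures. The same rates are optimal for the density when the characteristic function of the errors has a polynomial lower bound. As a by-product we obtain the sharp stability exponent in Hardy's uncertainty principle.

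**Keywords:** blind deconvolution; discrete component; harmonic measure; minimax rate; uncertainty principle

**AMS Subject Classification:** 62G07; 62G20; 42A38

## 1. Introduction

An experiment on mutations should tell us how many of them are silent and how large the effects of the others are. Lee *et al.* [1] formalised this question by giving the effect $X$ the generalised density

$$f_X=p\,\delta_0+(1-p)f_{\mathrm c}. \tag{1}$$

The data are independent copies $Y_1,\dots,Y_n$ of $Y=X+Z$, where the error $Z$ is independent of $X$. Their estimators of $p$ and $f_{\mathrm c}$ avoid a parametric model for the effects, but they need the exact distribution of $Z$. So do the estimators of [2], the rate-optimal versions in [3], and the sieve methods of [4].

An unknown error distribution is usually learnt from a sample of pure errors [5], from replicates [6], or from multivariate observations [7]. With one univariate sample, existing methods assume, for example, that it is known up to scale [8], or that it is symmetric while the target has no symmetric component [9]. The closest idea to ours is that of Jin and Cai [10]. They read the mean and variance of a normal null distribution from high frequencies, where the non-null part is negligible. We know of no earlier estimator for model (1) when the error distribution is restricted only by a tail bound.

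Write $\varphi_m(z)=\int e^{izx}m(\mathrm dx)$ for the Fourier transform of a measure or function $m$, and $\varphi_{\mathrm c},\varphi_Y,\varphi_Z$ for the characteristic functions. Fix $\alpha\in(1,\infty]$, $\beta,s,\tau>0$ and $d_1,d_2>1$, and put

$$U(x)=\frac{(|x|/\tau)^\alpha}{\alpha},\qquad V(t)=\frac{(s|t|)^\beta}{\beta}.$$

For $\alpha=\infty$, let $U=0$ on $[-\tau,\tau]$ and $U=\infty$ elsewhere. Our assumptions are

(C1) $|\varphi_{\mathrm c}(t)|\le d_1e^{-V(t)}$ for all real $t$;

(C2) $Ee^{U(Z)}\le d_2$.

For $\beta\ge1$, (C1) is the smoothness condition (B2) of [1]. Under (C2) the error need not be symmetric, centred or continuous, and $\varphi_Z$ may have zeros.

Let $L=\frac12\log n$, $T=(\beta L)^{1/\beta}/s$ and $S=\tau(\alpha L)^{1/\alpha}$, with $S=\tau$ if $\alpha=\infty$. Given $\alpha,\beta,s,\tau$, we estimate $p$ with root mean squared error $O(\varepsilon_n)$ in three cases.

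| Case | Assumption | Rate $\varepsilon_n$ |
|---|---|---|
| I | $1/\alpha+1/\beta<1$ | $n^{-1/2}e^{ST}=n^{-1/2+o(1)}$ |
| II | $\alpha=\beta=2$ and $\tau<s$ | $n^{-\kappa/2}$, with $\kappa$ defined below |
| III | $\alpha=\infty$ and $\beta=1$ | $n^{-\kappa/2}$, with $\kappa=\frac2\pi\arcsin\{1/\cosh(\pi\tau/2s)\}$ |

In Case II, $\kappa$ is the probability that a planar Brownian motion started at $s\tau$ leaves the domain

$$\Omega=\{\mu\in\mathbb C:\ 0<\operatorname{Re}\mu<s^2,\ \operatorname{Re}(1/\mu)<\tau^{-2}\} \tag{2}$$

through the imaginary axis. This domain is a strip from which the disc with diameter $[0,\tau^2]$ has been removed. Case II covers every mixture $f_{\mathrm c}$ of normal densities with standard deviations at least $s$.

We prove that the rates in Cases II and III are minimax up to powers of $\log n$, and that the term $ST$ in Case I is optimal up to a factor $1+o(1)$. When $1/\alpha+1/\beta>1$, or when $\alpha=\beta=2$ and $\tau>s$, the pointmass is not identifiable.

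The reason for these results is that the law of $Y$ is the sum of a light-tailed part, produced by the silent mutations, and a smooth part. By the uncertainty principles of Hardy [11] and Morgan [12], a non-zero function cannot have both properties in too strong a form. The recovery of a concentrated signal from high frequencies goes back to Logan [13] and Donoho and Stark [14], and our integral formulas are of Carleman type [15]. Complex Gaussians, which enter our lower bound, have been used in questions related to Hardy's theorem, for example in [16]. The main new step is to solve the resulting extremal problem in Case II.

Section 2 gives the estimators and the results. Section 3 applies them to the three mixtures simulated in [1], and Section 4 contains the proofs.

## 2. The estimators and their asymptotic properties

Fix $p_*\in(0,1/2)$ and let $\nu$ denote the law of $Z$. Let $\mathcal P$ be the set of triples $(p,f_{\mathrm c},\nu)$ that satisfy (C1), (C2) and $p_*\le p\le1-p_*$. For fixed $\gamma\ge0$ and $d_3\in(0,1)$, let $\mathcal P_1\subset\mathcal P$ be the subset on which

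(C3) $|\varphi_Z(t)|\ge d_3(1+|t|)^{-\gamma}$ for all real $t$.

The letters $c$ and $C$ denote positive constants that depend only on the parameters of these classes. We also write

$$W(t)=\min\{L,V(t)\},\qquad U^*(y)=\sup_x\{xy-U(x)\}.$$

Thus $U^*(y)=\tau^2y^2/2$ in Case II, and $U^*(y)=\tau|y|$ in Case III.

### 2.1. *Identifiability*

The first lemma shows that a function which is nearly both light-tailed and smooth can be moved from the error to the effect with little change in the law of $Y$.

**LEMMA 1** *There are constants $b_0,c_0\in(0,1]$ with the following property. Let $0<b\le b_0$, and let $\sigma$ and $h$ be real functions such that $\int\sigma=\int h$ and*

$$\int(1+|x|)^2e^{U}|\sigma|\le c_0,\qquad (1+|x|)^2|h(x)|\le c_0b,\qquad |\varphi_h|\le c_0e^{-V}.$$

*Then $\mathcal P_1$ contains triples $(p_j,f_j,\nu_j)$, $j=0,1$, with laws $P_j$ of $Y$, such that $p_1-p_0=\int\sigma$, $|\varphi_{f_1}(t)-\varphi_{f_0}(t)|\ge|\varphi_h(t)|$ for $|t|>b$, and*

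$$\chi^2(P_1,P_0)\le \frac Cb\int(1+|x|)^2(\sigma-h)^2 .$$

**THEOREM 1** *If $1/\alpha+1/\beta<1$, the law of $Y$ determines $(p,f_{\mathrm c},\nu)$ within $\mathcal P$. If $1/\alpha+1/\beta>1$, it does not determine $p$, even within $\mathcal P_1$. If $1/\alpha+1/\beta=1$, put $q=\min(\alpha,\beta)$ and $m=|\cos(\pi q/2)|^{1/q}$. Then the first conclusion holds when $s/\tau>m$, and the second when $s/\tau<m$.*

### 2.2. *Estimation of the pointmass $p$*

We estimate the whole function $\psi=p\varphi_Z$, whose value at 0 is $p$. By (C2), it is entire and

$$|\psi(z)|\le d_2e^{U^*(\operatorname{Im}z)}. \tag{3}$$

Let $\hat\varphi_Y(t)=n^{-1}\sum_j e^{itY_j}$. Since $\varphi_Y-\psi=(1-p)\varphi_{\mathrm c}\varphi_Z$ and $n^{-1/2}=e^{-L}$, for real $t$ we have

$$\{E|\hat\varphi_Y(t)-\psi(t)|^2\}^{1/2}\le e^{-L}+d_1e^{-V(t)}\le(1+d_1)e^{-W(t)}. \tag{4}$$

So $\psi$ is observed accurately at high frequencies, and the task is to continue it analytically to low frequencies.

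In Case I we use the following identity.

**LEMMA 2** *Let $F$ be entire with $|F(z)|\le e^{S|\operatorname{Im}z|}$. For $|t|<T$ and $R=(T^2-t^2)^{1/2}$,*

$$F(t)=\frac{e^{SR}}{2\pi}\int_{-\pi}^{\pi}F\Big(\frac T{\cos\theta}\Big)\cos(ST\tan\theta)\,\frac{R\,\mathrm d\theta}{T-t\cos\theta}. \tag{5}$$

For $|t|<T$, define $\hat\psi(t)$ by putting $\hat\varphi_Y$ in place of $F$ on the right of (5). For $|t|\ge T$, let $\hat\psi(t)=\hat\varphi_Y(t)$. In particular,

$$\hat\psi(0)=\frac{2e^{ST}}{\pi n}\sum_{j=1}^n\int_0^{\pi/2}\cos\Big(\frac{TY_j}{\cos\theta}\Big)\cos(ST\tan\theta)\,\mathrm d\theta .$$

The estimator of [1] averages $\hat\varphi_Y/\varphi_Z$ over a bounded interval. This one uses only the frequencies outside the interval, and it does not involve $\varphi_Z$.

Cases II and III need a more careful choice of frequencies and weights. In Case II, let $\Omega$ be the domain (2) and $\mu_0=s\tau$. In Case III, let

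$$\Omega=\{|\operatorname{Re}\mu|<s\}\setminus\{iy:|y|\ge\tau\},\qquad\mu_0=0 .$$

Let $\omega$ be the bounded harmonic function on $\Omega$ with boundary value 1 on the imaginary axis and 0 elsewhere. Both domains are simply connected and symmetric under conjugation. Hence $\omega=\operatorname{Re}H$ for an analytic function $H$ that is real on $\Omega\cap\mathbb R$. Put $\kappa=\omega(\mu_0)\in(0,1)$, which agrees with Section 1 by (2) and by (12) below. Define $z(\mu)$, up to sign when $\beta=2$, and $B(\mu)$ by

$$z^\beta=-\beta LH'(\mu),\qquad B(\mu)=-LH(\mu)-\mu z^\beta/\beta. \tag{6}$$

Suppose that $t>0$ and $V(t)<\kappa L$. Let $\mu_t$ be the smallest maximiser of $LH(\mu)+\mu t^\beta/\beta$ on $[\mu_0,s^\beta]$. We shall see that $z(\mu_t)^\beta=t^\beta$. Run a planar Brownian motion from $\mu_t$ until it leaves $\Omega$, and follow along it the continuous branch of $z$ that starts at $t$. Let $\zeta$ and $B_{\rm exit}$ be the final values of $z$ and $B$, and put

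$$w=\exp\{B(\mu_t)-B_{\rm exit}\}.$$

For $t=0$, start at $\mu_0$, and in Case II choose the sign of $\zeta$ by a fair coin. Let $\mathcal R$ be the event that the exit is through a straight part of the boundary, and let $E^*$ denote expectation over this auxiliary randomness.

**LEMMA 3** *In Cases II and III, let $t\ge0$ and $V(t)<\kappa L$.*

(a) *If $F$ is entire and $|F(z)|e^{-U^*(\operatorname{Im}z)}$ is bounded, then $F(t)=E^*[wF(\zeta)]$.*

(b) *On $\mathcal R$, $\zeta$ is real and $|w|\le e^{-\kappa L+W(\zeta)}$. Off $\mathcal R$, $|w|\le e^{-\kappa L-U^*(\operatorname{Im}\zeta)}$.*

For such $t$, we set

$$\hat\psi(t)=E^*[w\hat\varphi_Y(\zeta);\mathcal R],\qquad \hat\psi(-t)=\overline{\hat\psi(t)}. \tag{7}$$

This is a non-randomised linear statistic, and $\hat\psi(0)$ is real by symmetry. When $V(t)\ge\kappa L$, we set $\hat\psi(t)=\hat\varphi_Y(t)$. In all three cases, $\hat p$ is the point of $[p_*,1-p_*]$ nearest to $\hat\psi(0)$.

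**THEOREM 2** *In Cases I–III, for every $n\ge2$, every triple in $\mathcal P$ and every real $t$,*

$$\{E|\hat\psi(t)-p\varphi_Z(t)|^2\}^{1/2}\le(1+d_1+2d_2)\,\varepsilon_n .$$

*The same bound holds for $\{E(\hat p-p)^2\}^{1/2}$.*

*Remark 1* The proof uses only (C2) and $|\varphi_Y-p\varphi_Z|\le d_1e^{-V}$. It therefore applies to any two-group mixture whose null distribution satisfies (C2) and whose non-null distribution satisfies (C1). The null characteristic function is estimated at each point, at the same rate, by $\hat\psi/\hat p$.

*Remark 2* In Case II, the maximum principle gives

$$1-s^{-2}\operatorname{Re}\mu-\tau^2\operatorname{Re}(1/\mu)\le\omega(\mu)\le1-s^{-2}\operatorname{Re}\mu. \tag{8}$$

Hence $1-2\tau/s\le\kappa\le1-\tau/s$. By scaling, $\kappa$ depends only on $\tau/s$.

### 2.3. *Density estimation of the continuous component $f_{\mathrm c}$*

The function $G=(1-p)\varphi_{\mathrm c}/p$ satisfies $\varphi_Y=(1+G)\psi$ and $|G|\le De^{-V}$, where $D=d_1/p_*$. Let $\hat G(t)$ be the point nearest to $\hat\varphi_Y(t)/\hat\psi(t)-1$ in the closed disc of radius $De^{-V(t)}$ about 0, with $\hat G(t)=0$ if $\hat\psi(t)=0$. Define

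$$\hat f_{\mathrm c}(x)=\frac{\hat p}{2\pi(1-\hat p)}\int e^{-itx}\hat G(t)\,\mathrm dt .$$

**THEOREM 3** *In Cases I–III, for every triple in $\mathcal P$,*

$$E\|\hat f_{\mathrm c}-f_{\mathrm c}\|_2^2\le C\int\min\Big\{e^{-2V(t)},\frac{\varepsilon_n^2}{|\varphi_Z(t)|^2}\Big\}\mathrm dt. \tag{9}$$

*The right side tends to 0 at every triple in $\mathcal P$. It is at most $C\varepsilon_n^2(\log n)^C$ uniformly over $\mathcal P_1$.*

### 2.4. *Optimality of the rates*

Define the minimax risks

$$R_n^{p}=\inf_{\tilde p}\sup_{\mathcal P}\{E(\tilde p-p)^2\}^{1/2},\qquad R_n^{f}=\inf_{\tilde f}\sup_{\mathcal P_1}\{E\|\tilde f-f_{\mathrm c}\|_2^2\}^{1/2},$$

where the infima are over all estimators. The lower bounds reduce to the construction of one entire function.

**LEMMA 4** *Let $\beta\ge1$. Suppose that for all large $n$ there is an even entire function $F$, real on $\mathbb R$, such that*

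$$|F(z)|\le Ce^{U^*(\operatorname{Im}z)}\quad(z\in\mathbb C),\qquad |F(t)|\le Ce^{-W(t)}\quad(t\in\mathbb R), \tag{10}$$

*and that $e^LF(0)$ grows faster than every power of $L$. Then $R_n^p$ and $R_n^f$ are at least $L^{-C}F(0)$ for large $n$.*

**THEOREM 4** *Let $R_n$ be either $R_n^p$ or $R_n^f$. In Case I,*

$$R_n=n^{-1/2}\exp\{(1+o(1))ST\}.$$

*In Cases II and III, for all large $n$,*

$$n^{-\kappa/2}(\log n)^{-C}\le R_n\le n^{-\kappa/2}(\log n)^{C}.$$

Case II also has a purely analytic form. Letting $\delta\to0$ in it recovers Hardy's uniqueness statement for $\tau<s$.

**COROLLARY 1** *Let $\tau<s$ and $0<\delta<1$, and let $\kappa$ be as in Case II. If a signed measure $\sigma$ satisfies*

$$\int e^{x^2/(2\tau^2)}\,\mathrm d|\sigma|\le1,\qquad|\varphi_\sigma(t)|\le\max\{\delta,e^{-s^2t^2/2}\}\quad(t\in\mathbb R),$$

*then $\sup_{t\in\mathbb R}|\varphi_\sigma(t)|\le\delta^\kappa$. No bound of the form $C\delta^{\kappa'}$ with $\kappa'>\kappa$ holds.*

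*Remark 3* We do not determine the minimax rate at the other points of the line $1/\alpha+1/\beta=1$, nor identifiability when $s/\tau=m$. The estimators use $\alpha,\beta,s,\tau$, and adaptation to these constants is not studied here.

## 3. Examples

The simulations in [1] use $p=1/2$ and $Z\sim\mathcal N(0,0.1^2)$, with three continuous components.

### 3.1. *Mixtures of $\mathcal N(3,1)$ or $\mathcal N(0,1)$ and the pointmass*

Both mixtures fall under Case II with $s=1$, $\tau=1/8$ and $d_2=5/3$, so $\kappa\ge3/4$ by Remark 2. Theorem 2 gives $E(\hat p-p)^2=O(n^{-3/4})$. Splitting the integral in (9) where its two terms are equal gives

$$E\|\hat f_{\mathrm c}-f_{\mathrm c}\|_2^2=O(n^{-\kappa/1.01})=O(n^{-0.74}).$$

Neither estimator uses the normality, symmetry or mean of the error.

### 3.2. *Mixture of* Exp(1) *and the pointmass*

A density that vanishes on a half-line cannot satisfy (C1) with $\beta\ge1$, so our risk bounds do not cover this example. Some strong assumption is unavoidable. The class defined by $|\varphi_{\mathrm c}(t)|\le d_1(1+|t|)^{-k}$ contains the class (C1) with $\beta=1/2$ and $s=k^2/4$. By Theorem 1, $p$ is not identifiable in it, even when the errors are bounded.

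## 4. Theoretical proofs

*Proof of Lemma 1* Let $g$ be the average of the density $(1-\cos x)/(\pi x^2)$ and its translate by $\pi$, and put $g_0(x)=bg(bx)$. Then $\varphi_{g_0}$ vanishes outside $[-b,b]$, and

$$c\,v\le g_0\le Cv,\qquad\text{where }v(x)=b(1+b|x|)^{-2}.$$

Choose $b_0\le1$ so that $e^{V(b_0)}<d_1$. Define the non-negative measures

$$m_0=(\tfrac12-\|\sigma\|_1)\delta_0+|\sigma|,\qquad m_1=m_0+\sigma .$$

The measures with finite norm $\int(1+|x|)^2\mathrm d|m|$ form a Banach algebra under convolution. In this algebra $m_1$ is within $3c_0$ of $\delta_0/2$. For small $c_0$ it therefore has an inverse $m_1^{-1}$ of norm at most 3. Put

$$g_1=g_0-(h+g_0*\sigma)*m_1^{-1},\qquad P_j=(\delta_0+g_j)*m_j .$$

Expanding gives $P_1-P_0=\sigma-h$. Hence both $P_j$ have total mass 1.

We have $|h|\le c_0v$ and $v(x-y)\le(1+|y|)^2v(x)$. It follows that $|g_1-g_0|\le Cc_0g_0$. Also $|\varphi_{g_1}-\varphi_{g_0}|\le Cc_0e^{-V}$. For small $c_0$, then, $g_1\ge0$, and $P_j$ is the law of $Y$ under

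$$p_j=m_j(\mathbb R),\qquad f_j=g_j\Big/\int g_j,\qquad\nu_j=m_j/p_j .$$

These triples satisfy

$$|p_j-\tfrac12|\le c_0,\quad|\varphi_{f_j}|\le(e^{V(b_0)}+Cc_0)e^{-V},\quad\int e^U\mathrm d\nu_j\le1+Cc_0,\quad|\varphi_{\nu_j}|\ge1-Cc_0 .$$

So they lie in $\mathcal P_1$ when $c_0$ is small, and $p_1-p_0=\int\sigma$.

For $|t|>b$ we have $\varphi_{f_0}=0$ and $\varphi_{f_1}=-\varphi_h/(\varphi_{m_1}\int g_1)$. The denominator has modulus at most $p_1\int g_1=1-p_1\le1$. Finally, $P_0\ge g_0/4\ge cb(1+|x|)^{-2}$, which gives the bound on $\chi^2$. ■

*Proof of Theorem 1* We use the theorem of Hardy [11] and Morgan [12], see also [17], in the following form. Let $\alpha,\beta\in(1,\infty)$ with $1/\alpha+1/\beta=1$. A non-zero function $u$ with $u=O(e^{-U})$ and $\varphi_u=O(e^{-V})$ exists if $s/\tau<m$, and does not exist if $s/\tau>m$.

*Identifiability.* In Cases I and III, Theorem 2 shows that the law of $Y$ determines $p\varphi_Z$; its proof does not use the present theorem. Now let $1/\alpha+1/\beta=1$, $\alpha<\infty$ and $s/\tau>m$. Suppose that two triples give the same law, and put $\sigma=p\nu-p'\nu'$. Then

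$$\int e^U\mathrm d|\sigma|\le2d_2,\qquad|\varphi_\sigma|\le2d_1e^{-V}.$$

The convolution $u$ of $\sigma$ with the uniform density on $[-1,1]$ is $O(e^{-\lambda U})$ for every $\lambda<1$, and $\varphi_u=O(e^{-V})$. Taking $\lambda$ close to 1 gives $u=0$, and so $\sigma=0$.

Thus $p$ and $\nu$ are determined in each case. The zeros of the entire function $\varphi_Z$ are isolated, so $f_{\mathrm c}$ is determined too.

*Non-identifiability.* We claim that there are $\lambda>1$ and $u\ne0$ with $u=O(e^{-\lambda U})$ and $\varphi_u=O(e^{-\lambda V})$.

- If $1/\alpha+1/\beta=1$ and $s/\tau<m$, apply the quoted theorem to $\lambda U$ and $\lambda V$, with $\lambda$ close to 1.
- If $1/\alpha+1/\beta>1$ and $\alpha<\infty$, apply it to conjugate exponents $\alpha'>\alpha$ and $\beta'>\beta$.
- If $\alpha=\infty$ and $\beta<1$, take $\beta'\in(\beta,1)$. By Ingham [18], there is a non-zero continuous function supported in $[-\tau,\tau]$ whose transform is $O(\exp(-|t|^{\beta'}))$.

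Choose $t_0$ with $\varphi_u(t_0)\ne0$, and put

$$\sigma(x)=h(x)=\eta\operatorname{Re}\{e^{it_0x}u(x)/\varphi_u(t_0)\}.$$

Since $\lambda>1$, the hypotheses of Lemma 1 hold with $b=b_0$ when $\eta>0$ is small. We obtain $P_1=P_0$ and $p_1-p_0=\eta$. ■

*Proof of Lemma 2* For $|u|<1$, let $z=2Tu/(1+u^2)$. The function $r=T(1-u^2)/(1+u^2)$ has positive real part, and $r^2=T^2-z^2$. Writing $z=x+iy$, we get

$$2(\operatorname{Re}r)^2=|T^2-z^2|+T^2-x^2+y^2\ge2y^2 .$$

Hence $F(z)e^{-Sr}$ is a bounded analytic function of $u$, and it is the Poisson integral of its boundary values.

At $u=e^{i\theta}$ we have $z=T/\cos\theta$ and $r=-iT\tan\theta$. At the real point $u$ where $z=t$, we have $r=R$, and the Poisson kernel is $R/(T-t\cos\theta)$. The term containing $\sin(ST\tan\theta)$ is odd in $\theta$ and integrates to zero. ■

*Proof of Lemma 3* We first verify three facts in each case.

(i) $H'(\mu_0)=0$.

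(ii) On the straight parts of the boundary, $z$ is real and $\operatorname{Re}B=-W(z)$. On the circle in Case II, $\operatorname{Re}B=U^*(\operatorname{Im}z)$.

(iii) For fixed $L$, the function

$$U^*(\operatorname{Im}z)-\operatorname{Re}B=U^*(\operatorname{Im}z)+L\omega+\operatorname{Re}(\mu z^\beta)/\beta$$

is bounded above on $\Omega$.

By Schwarz reflection, $H$ extends analytically across the boundary, from each side in the case of a slit. The only exceptions are the point 0 in Case II and the points $\pm i\tau$ in Case III. We omit these points from (ii), and (iii) needs checking only near them and at infinity.

*Case II.* The map $\mu\mapsto\mu^*=s^2\tau^2/\mu$ preserves $\Omega$ and the imaginary axis, and it exchanges the circle with the line $\operatorname{Re}\mu=s^2$. Hence

$$H(\mu)=H(\mu^*),\qquad H'(\mu)=-(s\tau/\mu)^2H'(\mu^*). \tag{11}$$

Taking $\mu=s\tau$ gives (i).

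On the two vertical lines $\omega$ is constant, so $H'$ is real and equals the horizontal derivative of $\omega$. We compare this derivative with that of the upper bound in (8), which has the same values as $\omega$ on both lines.

- On $\operatorname{Re}\mu=0$ we get $H'\le-s^{-2}$. Then $z^2\ge2L/s^2=T^2$, and $\operatorname{Re}B=-L=-W(z)$.
- On $\operatorname{Re}\mu=s^2$ we get $-s^{-2}\le H'\le0$. Then $0\le z^2\le T^2$, and $\operatorname{Re}B=-s^2z^2/2=-W(z)$.

On the circle, (11) and the second item give $z=\pm ia/\mu$ with $a$ real. There $\omega=0$ and $\operatorname{Re}(1/\mu)=\tau^{-2}$, so

$$\operatorname{Im}z=\pm\frac a{\tau^2},\qquad\operatorname{Re}B=\frac{a^2}{2}\operatorname{Re}\frac1\mu=\frac{\tau^2(\operatorname{Im}z)^2}2 .$$

This proves (ii).

In each half-strip $\pm\operatorname{Im}\mu>\tau^2$, the function $1-s^{-2}\operatorname{Re}\mu-\omega$ is bounded, harmonic and zero on the vertical sides. Its sine series shows that

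$$H'(\mu)=-s^{-2}+O(e^{-\pi|\operatorname{Im}\mu|/s^2})\qquad(\mu\to\infty).$$

Thus $z$ and $\operatorname{Re}(\mu z^2)$ are bounded near infinity. By (11), $z^2=-2L\tau^2\mu^{-2}+O(1)$ as $\mu\to0$. Since $\operatorname{Re}(1/\mu)$ is bounded on $\Omega$, both $\operatorname{Im}z$ and $\operatorname{Re}(\mu z^2)$ are bounded near 0. This proves (iii).

*Case III.* Put $\lambda=\pi/(2s)$. With principal branches,

$$H(\mu)=\frac2\pi\arcsin\frac{\cos\lambda\mu}{\cosh\lambda\tau},\qquad z=\frac{T\sin\lambda\mu}{r(\mu)},\qquad r(\mu)=(\cosh^2\lambda\tau-\cos^2\lambda\mu)^{1/2}. \tag{12}$$

Indeed, on $\Omega$ the argument of the arcsine has positive real part and avoids $[1,\infty)$. It is imaginary on the lines $\operatorname{Re}\mu=\pm s$ and lies in $[1,\infty)$ on the slits. So $\operatorname{Re}H$ is bounded and has the required boundary values. Fact (i) is immediate.

At $\mu=\pm s+iy$,

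$$z=\pm T\cosh\lambda y\,(\cosh^2\lambda\tau+\sinh^2\lambda y)^{-1/2}.$$

So $|z|<T$ and $\operatorname{Re}B=-s|z|$. At $\mu=iy$ with $|y|>\tau$,

$$z^2=T^2\sinh^2\lambda y\,/(\cosh^2\lambda y-\cosh^2\lambda\tau)>T^2,$$

and $\operatorname{Re}B=-L$. This proves (ii).

At infinity $z^2\to T^2$ exponentially fast, so $z$ and $\operatorname{Re}(\mu z)$ are bounded there. Near $i\tau$ we have $\operatorname{Re}r>0$, $|r|\asymp|\mu-i\tau|^{1/2}$ and $z=iT\sinh(\lambda\tau)/r+O(1)$. Hence $\operatorname{Im}z$ is bounded below, and $\operatorname{Re}(\mu z)=-\tau\operatorname{Im}z+O(1)$. This gives (iii) near $i\tau$, and conjugation gives it near $-i\tau$.

*Conclusion.* Let $t>0$. The function $LH(\mu)+\mu t^\beta/\beta$ is at least $\kappa L$ at $\mu_0$, and by (i) it has a positive derivative there. At $s^\beta$ it equals $V(t)<\kappa L$. So $\mu_t$ is an interior stationary point, and

$$z(\mu_t)^\beta=t^\beta,\qquad B(\mu_t)\le-\kappa L .$$

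By (i), these relations also hold for $t=0$. Together with (ii), they give (b).

Almost surely, the Brownian motion leaves $\Omega$ in finite time and avoids the exceptional boundary points. For $t>0$ it also avoids the isolated zeros of $H'$, so the branch of $z$ is well defined. Along the path, $F(z)e^{-B}$ is locally an analytic function of the Brownian motion, and hence a local martingale. It is bounded by (iii), so optional stopping gives (a). The same argument covers $t=0$ in Case III. For $t=0$ in Case II, apply it to $\{F(z)+F(-z)\}/2$, which is an entire function of $z^2$. ■

*Proof of Theorem 2* Wherever $\hat\psi=\hat\varphi_Y$, the claim follows from (4).

In Case I, let $\psi_S(z)=pE[e^{izZ};|Z|\le S]$. By (C2) and Markov's inequality, $|\psi-\psi_S|\le d_2e^{-L}$ on $\mathbb R$. Lemma 2 applies to $\psi_S$. The measure in (5) is supported on frequencies of modulus at least $T$, and has total variation at most $e^{ST}$. By (4) and Minkowski's inequality,

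$$\{E|\hat\psi(t)-\psi_S(t)|^2\}^{1/2}\le(1+d_1+d_2)e^{ST-L}.$$

Adding $|\psi(t)-\psi_S(t)|$ gives the result.

In Cases II and III, (7) and Lemma 3(a) give

$$\hat\psi(t)-\psi(t)=E^*[w\{\hat\varphi_Y(\zeta)-\psi(\zeta)\};\mathcal R]-E^*[w\psi(\zeta);\mathcal R^c].$$

By Lemma 3(b) and (4), the first term has root mean square at most $(1+d_1)e^{-\kappa L}$. By Lemma 3(b) and (3), the second has modulus at most $d_2e^{-\kappa L}$.

Finally, $|\hat p-p|\le|\hat\psi(0)-p|$. ■

*Proof of Theorem 3* Fix $t$ with $\psi(t)\ne0$, and let $\Delta=|\hat\psi-\psi|+|\hat\varphi_Y-\varphi_Y|$ at this point. Theorem 2 gives $E\Delta^2\le C\varepsilon_n^2$. If $|\hat\psi|\ge|\psi|/2$, then

$$|\hat G-G|\le\frac{|(\hat\varphi_Y-\varphi_Y)-(1+G)(\hat\psi-\psi)|}{|\hat\psi|}\le\frac{2(1+D)\Delta}{|\psi|}.$$

Otherwise $\Delta\ge|\psi|/2$, and $|\hat G-G|\le2D\le4D\Delta/|\psi|$. In both cases we also have $|\hat G-G|\le2De^{-V}$. Hence $E|\hat G-G|^2$ is at most a constant times the integrand in (9).

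The factor $\hat p/(1-\hat p)$ is bounded. Its error contributes at most $C\min(1,\varepsilon_n^2)e^{-2V}$, which obeys the same bound. Plancherel's identity now gives (9).

Since $\varphi_Z\ne0$ almost everywhere, the integral tends to 0 by dominated convergence. Under (C3), the range $|t|\le2T$ contributes at most $C\varepsilon_n^2(1+T)^{2\gamma+1}$. Outside this range $V\ge2L$, so the rest is at most $e^{-2L}\int e^{-V}\le C\varepsilon_n^2$. ■

*Proof of Lemma 4* Throughout, $n$ is large and $\eta=1/L$.

*Step 1: a light-tailed function.* Let $\rho$ be an even $C^\infty$ density supported in $[-\tau/2,\tau/2]$. Put

$$F_1(z)=F((1-\eta)z)\,\varphi_\rho(\eta z),$$

and let $\sigma_1$ be the real even function with transform $F_1$. Since $W((1-\eta)t)\ge W(t)-\beta$,

$$|F_1(t)|\le Ce^{-W(t)}(1+|t|/L)^{-2}\qquad(t\in\mathbb R). \tag{13}$$

In particular $|\sigma_1|\le CL$. For $|x|\ge\tau$, shifting the line of integration in the inversion formula gives

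$$|\sigma_1(x)|\le CL\inf_{y\ge0}\exp\{U^*((1-\eta)y)-(|x|-\eta\tau/2)y\}\le CL\,e^{-U((1+\eta/2)x)} .$$

If $\alpha=\infty$, this says that $\sigma_1$ vanishes for $|x|\ge\tau$. Otherwise we use $U((1+\eta/2)x)\ge(1+\eta/2)U(x)$ and $U(x)\ge|x|/\tau-1$. In either case,

$$\int(1+|x|)^2e^U|\sigma_1|\le CL^4,\qquad|\sigma_1(x)|\le e^{-2L}x^{-2}\quad(|x|\ge L^3). \tag{14}$$

*Step 2: a smooth function close to it.* Let $k=\lceil L\rceil$ and

$$J(x)=\frac{\sin\{(1-\eta/2)Tx\}}{\pi x}\left\{\frac{\sin(\eta Tx/2k)}{\eta Tx/2k}\right\}^k,\qquad h_1=\sigma_1*J .$$

The transform $\varphi_J$ takes values in $[0,1]$. It equals 1 for $|t|\le(1-\eta)T$ and 0 for $|t|\ge T$. So $\int h_1=\int\sigma_1=F(0)$, and (13) gives

$$|\varphi_{h_1}|\le Ce^{-V},\qquad\|\sigma_1-h_1\|_2^2\le\int_{|t|\ge(1-\eta)T}|F_1|^2\le CLe^{-2L}. \tag{15}$$

We have $|J|\le T\le CL$. For $|x|\ge L^3$ we also have $|J(x)|\le(L^2/|x|)^k\le e^{-2L}x^{-2}$. Put $M=2L^3$. These bounds and (14) yield

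$$|\sigma_1(x)|+|h_1(x)|\le e^{-L}x^{-2}\qquad(|x|\ge M). \tag{16}$$

Treating $|x|\le M$ and $|x|>M$ separately, we obtain

$$\sup_x(1+|x|)^2|h_1(x)|\le L^C,\qquad\int(1+|x|)^2(\sigma_1-h_1)^2\le L^C/n .$$

*Step 3: two models.* Take $b=1/(8M)$, $\sigma=L^{-K}\sigma_1$ and $h=L^{-K}h_1$, with $K$ a large constant. Lemma 1 gives two triples in $\mathcal P_1$ with $\chi^2(P_1,P_0)\le1/n$ and $p_1-p_0=L^{-K}F(0)$.

To separate the densities, let $N=\|\sigma_1\|_1\ge F(0)$. By (16), at least half of this mass lies in $[-M,M]$. The Cauchy–Schwarz inequality and Plancherel's identity then give $\int|F_1|^2\ge\pi N^2/(4M)$.

The range $|t|\le b$ contributes at most $2bN^2=N^2/(4M)$ to this integral. The range $|t|\ge(1-\eta)T$ also contributes at most $N^2/(4M)$, by (15) and the growth of $e^LF(0)$. On the remaining range, $\varphi_{h_1}=F_1$. Lemma 1 therefore gives

$$\|f_1-f_0\|_2\ge cL^{-K}M^{-1/2}F(0).$$

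The $\chi^2$-divergence between the two sample distributions is at most $(1+1/n)^n-1\le e-1$. By the two-point bound [19, Theorem 2.2], each minimax risk is at least a constant times the corresponding separation. ■

*Proof of Theorem 4* The upper bounds follow from Theorems 2 and 3. For the lower bounds we construct the function required in Lemma 4.

*Case I.* Here $ST$ is of order $L^{1/\alpha+1/\beta}$, so $\log L=o(ST)$ and $ST=o(L)$. Define $S'$ and $T'$ like $S$ and $T$, with $L-ST$ in place of $L$. Then $S'T'=(1-o(1))ST$. Take

$$F(z)=e^{-L}\cos\{S'(z^2-T'^2)^{1/2}\}.$$

We have $|\operatorname{Im}(z^2-T'^2)^{1/2}|\le|\operatorname{Im}z|+T'$, and

$$S'|y|\le U(S')+U^*(y)\le L-ST+U^*(y).$$

These inequalities give the first bound in (10). For real $|t|\ge T'$ we have $|F(t)|\le e^{-L}$, and for $|t|<T'$ we have $|F(t)|\le e^{-L+ST}\le e^{-V(t)}$. This is the second bound. Finally, $F(0)=e^{-L}\cosh(S'T')$.

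*Case II.* Let $\Gamma$ be the circle with diameter $[0,\tau^2]$, oriented anticlockwise, and take

$$F(z)=\frac1i\int_\Gamma\frac{\exp\{-LH(\mu)-\mu z^2/2\}}{(\mu+s\tau)^2}\,\mathrm d\mu .$$

This function is even and entire, and it is real on $\mathbb R$ by conjugation symmetry. On $\Gamma\setminus\{0\}$ we have $|e^{-LH}|=1$. Maximising over $\operatorname{Re}z$ shows that, for such $\mu$,

$$-\operatorname{Re}(\mu z^2)\le\frac{(\operatorname{Im}z)^2}{\operatorname{Re}(1/\mu)}=\tau^2(\operatorname{Im}z)^2 .$$

This gives the first bound in (10).

For real $z=t$, the integrand is analytic on $\Omega$, continuous on $\overline\Omega\setminus\{0\}$, and bounded by $|\mu+s\tau|^{-2}$. By Cauchy's theorem we may replace $\Gamma$ by the two vertical lines. Hence

$$|F(t)|\le C(e^{-L}+e^{-s^2t^2/2}),$$

which is the second bound.

To evaluate $F(0)$, replace $\Gamma$ instead by the semicircle $\mu=s\tau e^{i\theta}$, $|\theta|\le\pi/2$, together with the two segments of the imaginary axis that join its ends to 0. The segments contribute $O(e^{-L})$. On the semicircle $\mu^*=\bar\mu$, so $H$ is real there by (11). Thus

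$$F(0)=\int_{-\pi/2}^{\pi/2}\frac{\exp\{-L\omega(s\tau e^{i\theta})\}}{4s\tau\cos^2(\theta/2)}\,\mathrm d\theta+O(e^{-L}).$$

The integrand is positive. Since $H'(s\tau)=0$, we have $\omega(s\tau e^{i\theta})\le\kappa+C\theta^2$ near $\theta=0$. As $\kappa<1$, it follows that $F(0)\ge cL^{-1/2}e^{-\kappa L}$.

*Case III.* With $\lambda=\pi/(2s)$, let

$$u(x)=e^{-L}\cosh\Big(\frac{2L}\pi\arccos\frac{\cosh\lambda x}{\cosh\lambda\tau}\Big),\qquad F(z)=\int_{-\tau}^{\tau}\frac{e^{ixz}u(x)}{x^2+4s^2}\,\mathrm dx .$$

The arccosine changes sign across $(1,\infty)$ and $\cosh$ is even, so $u$ is analytic on $|\operatorname{Im}x|\le s$. In this strip the arccosine has real part in $[0,\pi/2]$, so $|u|\le1$. This gives the first bound in (10).

For real $|x|\ge\tau$ the arccosine is imaginary, so $|u(x)|\le e^{-L}$. For real $t$, extending the integral to $\mathbb R$ therefore changes $F(t)$ by $O(e^{-L})$. Shifting the extended integral to $\operatorname{Im}x=\pm s$ bounds it by $Ce^{-s|t|}$. This gives the second bound.

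Finally, $u$ is positive on $[-\tau,\tau]$, and $u(x)\ge\frac12\exp\{-L(\kappa+Cx^2)\}$ near 0. So again $F(0)\ge cL^{-1/2}e^{-\kappa L}$.

In each case, Lemma 4 gives the stated lower bound. ■

*Proof of Corollary 1* The proof of Lemma 3 is valid for every $L>0$, and we take $L=\log(1/\delta)$. The hypotheses give $|\varphi_\sigma(z)|\le e^{U^*(\operatorname{Im}z)}$ on $\mathbb C$ and $|\varphi_\sigma|\le e^{-W}$ on $\mathbb R$. If $V(t)\ge\kappa L$, the claim is immediate. Otherwise Lemma 3 gives $|\varphi_\sigma(t)|\le E^*|w\varphi_\sigma(\zeta)|\le e^{-\kappa L}$.

For sharpness, let $\delta=n^{-1/2}$ and form $\sigma_1$, as in the proof of Lemma 4, from the function $F$ of Case II. By (13) and (14), $\sigma=L^{-5}\sigma_1$ satisfies the hypotheses for large $n$, while $\varphi_\sigma(0)\ge cL^{-11/2}\delta^\kappa$. ■

## References

[1] M. Lee, H. Shen, C. Burch, and J.S. Marron, *Direct deconvolution density estimation of a mixture distribution motivated by mutation effects distribution*, J. Nonparametr. Stat. 22 (2010), pp. 1–22.

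[2] B. van Es, S. Gugushvili, and P. Spreij, *Deconvolution for an atomic distribution*, Electron. J. Stat. 2 (2008), pp. 265–297.

[3] S. Gugushvili, B. van Es, and P. Spreij, *Deconvolution for an atomic distribution: rates of convergence*, J. Nonparametr. Stat. 23 (2011), pp. 1003–1029.

[4] M. Lee, P. Hall, H. Shen, J.S. Marron, J. Tolle, and C. Burch, *Deconvolution estimation of mixture distributions with boundaries*, Electron. J. Stat. 7 (2013), pp. 323–341.

[5] J. Johannes, *Deconvolution with unknown error distribution*, Ann. Stat. 37 (2009), pp. 2301–2323.

[6] A. Delaigle, P. Hall, and A. Meister, *On deconvolution with repeated measurements*, Ann. Stat. 36 (2008), pp. 665–685.

[7] E. Gassiat, S. Le Corff, and L. Lehéricy, *Deconvolution with unknown noise distribution is possible for multivariate signals*, Ann. Stat. 50 (2022), pp. 303–323.

[8] C. Butucea and C. Matias, *Minimax estimation of the noise level and of the deconvolution density in a semiparametric convolution model*, Bernoulli 11 (2005), pp. 309–340.

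[9] A. Delaigle and P. Hall, *Methodology for non-parametric deconvolution when the error distribution is unknown*, J. R. Stat. Soc. Ser. B 78 (2016), pp. 231–252.

[10] J. Jin and T.T. Cai, *Estimating the null and the proportion of nonnull effects in large-scale multiple comparisons*, J. Amer. Statist. Assoc. 102 (2007), pp. 495–506.

[11] G.H. Hardy, *A theorem concerning Fourier transforms*, J. London Math. Soc. 8 (1933), pp. 227–231.

[12] G.W. Morgan, *A note on Fourier transforms*, J. London Math. Soc. 9 (1934), pp. 187–192.

[13] B.F. Logan, *Properties of high-pass signals*, Ph.D. thesis, Columbia University, 1965.

[14] D.L. Donoho and P.B. Stark, *Uncertainty principles and signal recovery*, SIAM J. Appl. Math. 49 (1989), pp. 906–931.

[15] L. Aizenberg, *Carleman's Formulas in Complex Analysis*, Kluwer, Dordrecht, 1993.

[16] A. Kulikov, L. Oliveira, and J.P.G. Ramos, *On Gaussian decay rates of harmonic oscillators and equivalences of related Fourier uniqueness results*, Rev. Mat. Iberoam. 40 (2024).

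[17] A. Bonami, B. Demange, and P. Jaming, *Hermite functions and uncertainty principles for the Fourier and the windowed Fourier transforms*, Rev. Mat. Iberoam. 19 (2003), pp. 23–55.

[18] A.E. Ingham, *A note on Fourier transforms*, J. London Math. Soc. 9 (1934), pp. 29–32.

[19] A.B. Tsybakov, *Introduction to Nonparametric Estimation*, Springer, New York, 2009.
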